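# How Robust Is VALISE? A Cube-Root Law for Vertex Hunting under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** VALISE estimates the vertices of a simplex by maximizing a pseudo likelihood with Gaussian noise of unknown variance. It was proposed as a remedy for outliers, but its response to outliers has not been quantified. We determine this response for the uniform working model. Let the noise be arbitrary with root mean square $\epsilon$, and let $A$ be the surface-to-volume ratio of the true simplex. For nearly uniform weights, the noise contributes at most $C(A\epsilon)^{2/3}$ to the total variation error. The constant depends on neither the dimension nor the shape of the simplex, and no algorithm has a better rate, even if it knows $\epsilon$. Up to a logarithm, the rate extends to a dense subset of all weight distributions for which VALISE is correct without noise. We also find the exact first-order effect of one outlier. With uniform weights, it moves every facet inward by the same distance, of order $n^{-1/3}$. With pure nodes, it moves every facet outward by a distance of order $(\log n/n)^{1/3}$.

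*Key words and phrases:* Adversarial noise, convex order, log-concavity, minimax rate, pseudo likelihood, vertex hunting.

## 1. Introduction

Let $S^*\subset\mathbb R^r$ be a nondegenerate simplex with $K=r+1\ge2$ vertices $V_1^*,\dots,V_K^*$. We observe
$$X_i=X_i^*+Z_i,\qquad X_i^*\in S^*,\qquad 1\le i\le n, \tag{1.1}$$
and wish to recover the vertices. This problem, known as vertex hunting, arises in spectral unmixing, topic modeling and network analysis.

Chen, Ke and Zhang (preprint; henceforth CKZ) proposed VALISE, which fits Dirichlet weights and Gaussian noise by maximum likelihood. The likelihood with uniform weights also underlies Wu et al. (2022). CKZ proved root-$n$ consistency under the working model. For misspecified weights with pure nodes (clean points at the vertices), they bounded the error by a multiple of the root mean square noise. That bound assumes that the fitted simplex contains $S^*$ and that the fitted variance is comparable to the true one. Their evidence on outliers is numerical.

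A Gaussian likelihood is an unusual basis for a robust method, since it penalizes a distant point quadratically. We therefore ask: *if only the mean square $\epsilon^2$ of the $Z_i$ is bounded, how far can they move VALISE, in which direction, and can another algorithm do better?*

Existing results do not answer this question. Najafi et al. (2021) obtained the total variation rate $K^2/n$, up to a logarithm, for noiseless uniform data, and Saberi et al. (2023) allowed Gaussian noise. For minimum-volume methods without pure nodes, the guarantees of Barbarino, Gillis and Saha (2025) and Li, Guo and Zeng (2026) require bounded noise and scale as the square root of the bound. Bhattacharyya and Kannan (2020) do allow noise that is small only on average. Their polynomial-time method needs a known fraction of clean points near each vertex. When the weights have a bounded density and $K$ is fixed, their bound is at best of order $\epsilon^{2/(K+1)}$. The closest result for a likelihood method is due to Barber and Samworth (2021). They bound the squared Hellinger change of the log-concave projection by the square root of the 1-Wasserstein distance, with a dimension-dependent constant.

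We show that the exponent for VALISE is $2/3$ in every dimension, and that this exponent and the dependence on the simplex are optimal. Neither hypothesis of CKZ on the fitted values is needed. The main tool is a dimension-free inequality which says that a blurred simplex cannot imitate an unblurred one.

Section 2 describes the estimator and this inequality. Section 3 states the main results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2. The Method

### 2.1 The pseudo likelihood and its geometry

For $V=(V_1,\dots,V_K)$, let $S$ be the convex hull of the $V_k$, $|S|$ its volume, and $U_S$ the uniform distribution on it. Let $\pi\sim\mathrm{Dir}(\mathbf 1_K)$ and $\xi\sim\mathcal N(0,I_r)$ be independent, and let $f_{V,\sigma}$ be the density of $V\pi+\sigma\xi$. We allow $|S|=0$ or $\sigma=0$, but not both. For a distribution $P$, VALISE minimizes
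$$\ell_P(V,\sigma)=-\int\log f_{V,\sigma}\,dP.$$
In practice, $P$ is the empirical distribution $P_n$ of the data. When $|S|>0$,
$$\ell_P(V,\sigma)=\log|S|+\int g\,dP,\qquad g(x)=-\log\mathbb P(x+\sigma\xi\in S)\ge0. \tag{2.1}$$

Let $d_k^S(x)$ be the signed distance from $x$ to the hyperplane of the $k$th facet, positive inside $S$. The *parallel simplex* $S_t=\{x:d_k^S(x)\ge-t\text{ for all }k\}$ moves each facet outward by $t\in\mathbb R$. Let $A(S)$ be the surface area of $S$ divided by $|S|$, and write $A=A(S^*)$. A regular simplex with unit edges has $A\asymp K^2$.

We use two losses. The first is the total variation distance between the uniform distributions,
$$\Delta(S,S^*)=1-\frac{|S\cap S^*|}{\max(|S|,|S^*|)}.$$
The second, $D(V,V^*)$, is the largest distance between corresponding vertices under the best labeling. By Lemma 1(c) below, there are constants depending only on $K$ such that
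$$D(V,V^*)\le C_K\,\mathrm{diam}(S^*)\,\Delta(S,S^*)\quad\text{whenever }\Delta(S,S^*)\le c_K. \tag{2.2}$$
All other constants $c,C,c_0,\dots$ are positive and absolute.

### 2.2 Why the noise level tunes itself

Heuristically, blurring the simplex at scale $\sigma$ increases the loss on clean data by about $A\sigma$, while the noise costs about $\epsilon^2/\sigma^2$. The two balance at $\sigma\asymp(\epsilon^2/A)^{1/3}$, where both have order $(A\epsilon)^{2/3}$. A proof must exclude a smaller simplex with a larger blur that fits equally well. The next result does so.

**Proposition 1.** Let $f^*$ be the density of $U_{S^*}$, and let $h=\int(\sqrt{f_{V,\sigma}}-\sqrt{f^*})^2$. For all $(V,\sigma)$,
$$\Delta(S,S^*)+\min(1,A\sigma)+\|f_{V,\sigma}-f^*\|_1\le Ch.$$

For general densities, the $L^1$ distance is bounded only by $2\sqrt h$. The linear bound is the reason that slightly misspecified weights cause no bias.

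## 3. Theoretical Properties

### 3.1 The case of nearly uniform weights

**Assumption 1.** The $X_i^*$ are iid, with a density $w$ relative to $U_{S^*}$ such that $|w-1|\le c_0$. Here $c_0$ is a sufficiently small absolute constant.

**Assumption 2.** $\mathbb E\big(n^{-1}\sum_i\|Z_i\|^2\big)\le\epsilon^2$.

The function $w$ is unknown and need not be smooth. The $Z_i$ may be chosen by an adversary who sees all the clean points. As in CKZ, we minimize over a compact set,
$$\mathcal H=\{(V,\sigma):\max_k\|V_k\|\le R,\ \sigma_0\le\sigma\le R\},$$
where $R\ge\max_k\|V_k^*\|$ and $0<\sigma_0\le R$.

**Theorem 1.** (Upper bound). Suppose Assumptions 1 and 2 hold and $n\ge2$. Any minimizer $(\hat V,\hat\sigma)$ of $\ell_{P_n}$ over $\mathcal H$ satisfies
$$\mathbb E\{\Delta(\hat S,S^*)+\min(1,A\hat\sigma)\}\le C\Big\{(A\epsilon)^{2/3}+\frac{K^2\log(nR/\sigma_0)}n+A\sigma_0\Big\}.$$

**Remark 1.** A large $R$ or a small $\sigma_0$ costs only a logarithm, so neither needs tuning. With $\epsilon=0$ and $\sigma_0$ small, the bound gives the noiseless rate of Najafi et al. (2021) up to a logarithm. For fixed $S^*$, (2.2) converts it into a bound on the vertex error.

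**Theorem 2.** (Lower bound). Fix any $S^*$, and let $\epsilon$ be sufficiently small. There is a parallel simplex $S'$ with $A(S')\le2A$ and
$$\Delta(S',S^*)\ge c(A\epsilon)^{2/3},\qquad D(V',V^*)\ge c(\epsilon^2/A)^{1/3},$$
such that, for every $n$, one distribution of the data satisfies Assumptions 1 and 2 for both simplices. Hence every estimator has expected error at least half of these amounts for one of the two.

### 3.2 The case of general weights

We now minimize over all $(V,\sigma)$ and treat the data as deterministic. Write $\mu\succeq\mu'$ if $\int\varphi\,d\mu\ge\int\varphi\,d\mu'$ for all convex $\varphi$. Let $W_2$ be the 2-Wasserstein distance.

**Definition 1.** (Exact and stable weights). A distribution $\mu$ on $S^*$ is *exact* if $(V^*,0)$ minimizes $\ell_\mu$. For $0<\gamma\le1$, it is *$\gamma$-stable* if $\mu\succeq\gamma U_{S^*}+(1-\gamma)\mu_1$ for some exact $\mu_1$.

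Exactness is necessary for any error bound that vanishes with the noise. Without it, $\inf\ell_\mu<\log|S^*|$, and (2.1) keeps the fitted volume away from $|S^*|$ even for noiseless data. Conversely, an exact distribution becomes stable after an arbitrarily small uniform component is mixed in.

**Theorem 3.** (Stability implies robustness). Suppose $\mu$ is $\gamma$-stable, $W_2(P,\mu)\le\epsilon$, and $0<KA\epsilon\le c\gamma^{5/2}$. Then $\ell_P$ has a minimizer, and every minimizer satisfies
$$\Delta(\hat S,S^*)+A\hat\sigma\le C\gamma^{-1}(A\epsilon)^{2/3}\log^{1/3}\{1/(A\epsilon)\}.$$

In (1.1), one may take $\mu$ to be the empirical distribution of the $X_i^*$ and $\epsilon^2=n^{-1}\sum_i\|Z_i\|^2$.

**Proposition 2.** (a) The weights $\mathrm{Dir}(\alpha\mathbf 1_K)$ are 1-stable for $\alpha\le1$ and are not exact for $\alpha>1$.

(b) The uniform distribution on the vertices is 1-stable. A density with $|w-1|\le c_0/2$ is $\frac12$-stable. Mixtures of $\gamma$-stable distributions are $\gamma$-stable.

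(c) The distribution with mass $\rho$ at each vertex and the remainder at the centroid is not exact for small $\rho$.

**Remark 2.** By part (c), a fixed positive fraction of pure nodes does not make VALISE consistent, even without noise.

### 3.3 The case of a single outlier

Fix $S^*$ and a point $x_{\rm out}$ at distance $d_0>0$ from it. With $\Phi$ the standard normal distribution function, define
$$a_*=-\Phi^{-1}(1/e)\approx0.337,\qquad \kappa=\int_{-a_*}^\infty\{-\log\Phi(u)\}\,du-a_*\approx0.42.$$

**Theorem 4.** (Exact response to an outlier). Let $X_1=x_{\rm out}$ and $X_i=X_i^*$ for $i\ge2$, and let $n\to\infty$.

(a) Suppose the $X_i^*$ are iid from $U_{S^*}$. Minimize over $\mathcal H$ with a fixed $R>\max_k\|V_k^*\|$ and $\sigma_0=1/n$. Put
$$s_n=\Big(\frac{d_0^2}{\kappa An}\Big)^{1/3}.$$
Then $\hat\sigma/s_n\to1$ in probability, and the vertices of $\hat S$ are within $o_{\mathbb P}(s_n)$ of those of the *inner* parallel simplex $S^*_{-a_*s_n}$.

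(b) Fix $\gamma,\rho>0$. Suppose the empirical distribution of the $X_i^*$ is $\gamma$-stable and has mass at least $\rho$ at each vertex. Minimize over all $(V,\sigma)$. Put
$$t_n=\Big(\frac{2d_0^2\log n}{3An}\Big)^{1/3}.$$
Then the vertices of $\hat S$ are within $o(t_n)$ of those of the *outer* parallel simplex $S^*_{t_n}$.

**Remark 3.** To first order, the direction of the outlier is irrelevant, because it acts only through $\hat\sigma$. In part (a), even the facet facing the outlier moves away from it. By comparison, any simplex that encloses the data has vertex error at least $d_0$.

**Remark 4.** Part (b) shows that the logarithm in Theorem 3 is sharp. In that example there are pure nodes, $\hat S\supset S^*$, and the root mean square noise is $O(n^{-1/2})$. Thus the root mean square bound of CKZ does not extend to outliers once their hypothesis on $\hat\sigma$ is dropped.

## 4. Discussion

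VALISE is robust because its fitted variance measures the size of the noise relative to the boundary of the simplex. This gives the optimal response to mean-square perturbations, although the working noise distribution is Gaussian.

The results concern global minimizers with the working Dirichlet parameter fixed at $\mathbf 1_K$. They do not cover the convergence of gradient methods or the estimation of that parameter. The constants are dimension-free for $\Delta$, whereas (2.2) depends on $K$, and we have not optimized $c_0$. Theorems 1–3 are worst-case statements. Under the exact working model, the root-$n$ theory of CKZ is sharper.

## Supplementary Materials

Rescale so that $|S^*|=1$. Write $U=U_{S^*}$, $d_k=d_k^{S^*}$, $f=f_{V,\sigma}$, $\psi=-\log f$ and $\mu G=\int G\,d\mu$. Let $F_k$ be the facet of $S^*$ opposite $V_k^*$, and let $\mathbb B$ be the closed unit ball.

For $\sigma>0$, put $X=V\pi$ and $Y=X+\sigma\xi$. Differentiation, together with the log-concavity of convolutions of log-concave measures, gives
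$$\sigma^2\nabla\psi(y)=y-\mathbb E(X\mid Y=y),\qquad 0\preceq\nabla^2\psi\preceq\sigma^{-2}I. \tag{S1}$$

Suppose $S$ is nondegenerate, with heights $H_k$ and outer unit normals $\nu_k$. Then $\sum_kd_k^S/H_k=1$ and $A(S)=r\sum_k1/H_k$. The set $\{d_k^S\ge b_k\text{ for all }k\}$ has volume $(1-\sum_kb_k/H_k)_+^r|S|$. With $q_S(z)=r\sum_k\langle\nu_k,z\rangle_+/H_k$, it follows that
$$|S_t|\le e^{tA(S)}|S|,\qquad 1-e^{-q_S(z)}\le\Delta(S,S-z)\le q_S(z). \tag{S2}$$
Also $\mathbb Eq_S(\xi)=A(S)/\sqrt{2\pi}$, and Minkowski's inequality gives $\mathbb Eq_S(\xi)^2\le A(S)^2/2$.

### S1. Useful lemmas

**Lemma 1.** (a) For a compact convex set $\mathcal C$ and $t>0$, $U(\mathcal C+t\mathbb B)\le U(\mathcal C)+At$.

(b) If $\Delta(S,S^*)\le1/8$, then $A/3\le A(S)\le3A$.

(c) Inequality (2.2) holds. Moreover, fix $S^*$ and suppose $D(V,V^*)=O(\delta)$ with $\delta\to0$. After relabeling, $d_k^S=d_k+\delta p_k$ for affine functions $p_k$ with bounded coefficients, and
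$$\log|S|=\delta\sum_k\int_{F_k}p_k+O(\delta^2),\qquad \langle\nu_k^*,V_j-V_j^*\rangle=\delta p_k(V_j^*)+O(\delta^2)\quad(j\ne k), \tag{S3}$$
where the $\nu_k^*$ are the outer normals of $S^*$.

*Proof.* (a) By the coarea formula, the increase is the integral over $0<u<t$ of the area of $\partial(\mathcal C+u\mathbb B)$ inside $S^*$. This surface is part of the boundary of a convex subset of $S^*$, so its area is at most $A$.

(b) If $q_S(z)=1/4$, then (S2) and the triangle inequality give $1-e^{-q_{S^*}(z)}\le1/2$. By homogeneity, $q_{S^*}\le3q_S$. Take expectations at $z=\xi$, and then exchange the two simplices.

(c) The $p_k$ are bounded because facet hyperplanes depend smoothly on the vertices. The symmetric difference $S\triangle S^*$ lies within $O(\delta)$ of $\partial S^*$, and the part within $O(\delta)$ of two facets has volume $O(\delta^2)$. Elsewhere, the normal line through $y\in F_k$ leaves $S$ at signed distance $\delta p_k(y)+O(\delta^2)$. This gives the first expansion, and also
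$$|S\triangle S^*|=\delta\sum_k\int_{F_k}|p_k|+O(\delta^2).$$
The second expansion follows from $d_k^S(V_j)=0$.

For (2.2), affine invariance lets us take $S^*$ regular. Convergence of convex bodies in $\Delta$ implies Hausdorff convergence, so $\Delta\to0$ implies $D\to0$. Take $\delta=D$. The normals $\nu_k^*$, $k\ne j$, span $\mathbb R^r$, so (S3) bounds $\sum_k\int_{F_k}|p_k|$ away from zero. Hence $D\le C_K\Delta$. ∎

The next lemma uses the standard Gaussian shift argument to absorb a displacement into the model.

**Lemma 2.** For $t>0$, a Borel set $\Omega=-\Omega$, and any $y,z$,
$$\{f*\mathcal N(0,t^2I)\}(y)\ge e^{-\|z\|^2/(2t^2)}\,\mathbb P(\xi\in\Omega)\inf_{v\in\Omega}f(y+z+tv). \tag{S4}$$
Suppose also that $|S|>0$, $L>0$ and $Ke^{-L^2/2}\le1/2$. Let $e^{-\psi'}$ be the model density with simplex $S_{Lt}$ and variance $\sigma^2+t^2$. Then, for all $x,z$ and $\sigma\ge0$,
$$\psi'(x)\le\psi(x+z)+\frac{\|z\|^2}{2t^2}+A(S)Lt+2Ke^{-L^2/2}. \tag{S5}$$

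*Proof.* The left side of (S4) equals $e^{-\|z\|^2/(2t^2)}\mathbb E\{f(y+z+t\xi)e^{-\langle\xi,z\rangle/t}\}$. Restrict to $\Omega$, take the infimum of $f$, and use symmetry and $\cosh\ge1$.

For (S5), apply (S4) to the density $\tilde f$ with parameters $(S_{Lt},\sigma)$ and to $\Omega=\{v:\max_k|\langle\nu_k,v\rangle|\le L\}$. Here $\mathbb P(\xi\notin\Omega)\le Ke^{-L^2/2}$. For $v\in\Omega$, we have $\tilde f(\cdot+tv)\ge f(\cdot)|S|/|S_{Lt}|$, and (S2) finishes the proof. ∎

### S2. Proof of Proposition 1

The left side is at most 4, so we may assume that $h$ is below any fixed absolute constant. If $\sigma=0$, only Step 4 is needed. Let $\sigma>0$ and put $J=\sigma^2\mathbb E\|\nabla\psi(Y)\|^2$. Integration by parts gives $J=\sigma^2\mathbb E\,\mathrm{tr}\nabla^2\psi(Y)$.

*Step 1: $\mathbb E\psi(Y)^2\le Ch$.* Since $f^*$ takes only the values 0 and 1,
$$h\ge\int f\min\{1,(e^{\psi/2}-1)^2\}\ge c\,\mathbb E\min\{1,\psi(Y)^2\}.$$
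Let $m(y)=|\{\psi\le y\}|$. The last display implies $1/4\le m(1)\le e$, $m(-1)\le Ch$ and $m(2)-m(1)\le Ch$. The function $m$ is log-concave by the Brunn–Minkowski inequality. For small $h$ and integers $j\ge1$, therefore,
$$m(j+1)-m(1)\le m(1)\big[\{m(2)/m(1)\}^j-1\big]\le Chje^{j/2},$$
$$m(-j)\le m(-1)\{m(-1)/m(1)\}^{(j-1)/2}\le Che^{-2j}.$$
The contribution of $\{|\psi|>1\}$ to $\mathbb E\psi(Y)^2$ is thus at most
$$\sum_{j\ge1}(j+1)^2\big[e^{-j}\{m(j+1)-m(1)\}+e^{j+1}m(-j)\big]\le Ch.$$

*Step 2: $J\le2\,\mathrm{Var}\,\psi(Y)$.* We use the inequality of Houdré and Kagan (1995),
$$\mathrm{Var}\,F(\xi)\ge\mathbb E\|\nabla F(\xi)\|^2-\tfrac12\mathbb E\|\nabla^2F(\xi)\|_{\rm Frob}^2.$$
It follows from the Hermite expansion, since $1\ge j-j(j-1)/2$ for integers $j\ge1$. Apply it to $F(v)=\psi(X+\sigma v)$ conditionally on $X$. By (S1), $\|\nabla^2F\|_{\rm Frob}^2\le\mathrm{tr}\nabla^2F$. Averaging over $X$ gives $\mathrm{Var}\,\psi(Y)\ge J-J/2$.

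*Step 3: $S$ is nondegenerate and $A(S)\sigma\le Ch$.* Since $\mathbb E(X\mid Y)\in S$, (S1) gives
$$J\ge J_0(\sigma):=\sigma^{-2}\,\mathbb E\,\mathrm{dist}(X+\sigma\xi,S)^2.$$
A degenerate $S$ has $J_0\ge1$, which Steps 1 and 2 exclude. Put $a=A(S)$. If $a\sigma\le1$, then (S2) yields
$$\mathbb P(Y\notin S)\ge\frac{a\sigma}{\sqrt{2\pi}}-\frac{a^2\sigma^2}4\ge\frac{a\sigma}7.$$
Because $f\le1/|S|$, it also yields
$$\mathbb P\{0<\mathrm{dist}(Y,S)\le\sigma/20\}\le e^{a\sigma/20}-1\le a\sigma/14.$$
Hence $J_0(\sigma)\ge a\sigma/5600$ in this range. The function $J_0$ is nondecreasing, since $\sigma\mapsto\mathrm{dist}(X+\sigma\xi,S)$ is convex and vanishes at zero. Thus $\min(1,a\sigma)\le5600J\le Ch$ in all cases.

*Step 4.* We have $\|f-\mathbf 1_S/|S|\|_1=2\mathbb P(Y\notin S)\le A(S)\sigma\le Ch$. By the triangle inequality, the squared Hellinger distance $h'$ between $U_S$ and $U$ is at most $Ch$. Moreover,
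$$1-\Delta(S,S^*)\ge|S\cap S^*|^2/|S|=(1-h'/2)^2\ge1-h'.$$
So $\Delta(S,S^*)\le Ch$ and $\|f-f^*\|_1\le Ch$. Finally, Lemma 1(b) gives $A\sigma\le3A(S)\sigma\le Ch$. ∎

From now on, fix an absolute $h_0\le1$ such that $h\le h_0$ implies $\Delta(S,S^*)+A\sigma\le1/8$.

### S3. A lower bound for the perturbed loss

Replacing a log-density by an envelope goes back to Dümbgen, Samworth and Schuhmacher (2011) and Barber and Samworth (2021). Balancing a boundary layer against $\|z\|^2/t^2$ is the device by which Zhai (2018) compares convex sets under $W_2$. We must also control the lower tail of $\psi$ without losing a factor of the dimension.

**Lemma 3.** There are absolute constants $c_0,c_1,c_2,\theta\in(0,1)$ and $C_1$ with the following property. Let $d\mu=w\,dU$ be a distribution with $|w-1|\le c_0$, and let $\sigma>0$ and $0<At\le c_1$. Put $\tau=1$ if $h\le h_0$, and otherwise $\tau=\min\{y\ge2:U(\psi\le y)\ge1/2\}$. Then some function $\Gamma$ on $S^*$ satisfies
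$$\psi(x+z)\ge\tau\{\Gamma(x)-C_1\|z\|^2/t^2\}\qquad(x\in S^*,\ z\in\mathbb R^r), \tag{S6}$$
$$\mu e^{-\theta\Gamma}\le\exp\{-\theta(c_2h-C_1At)\}. \tag{S7}$$
In particular, $\mu\Gamma\ge c_2h-C_1At$ by Jensen's inequality.

*Proof.* Choose $T\ge2$ and then $c_1$ so that $4T(e^{-T}+c_1)\le h_0/8$. Define
$$\psi_t(x)=\min_{\|z\|\le t}\psi(x+z),\quad \chi(y)=\max\{-T,\min(y,2)\},\quad G=\chi(\psi),\quad G_t=\chi(\psi_t).$$
Lemma 1(a) gives
$$U(\psi_t\le y)\le U(\psi\le y)+At. \tag{S8}$$
Integrating over $y\in[-T,2]$ yields $U|G-G_t|\le2TAt$. Since $\chi(y)\ge2(1-e^{-y/2})$, we have $UG\ge h$. Since $|\chi(y)|\le3|1-e^{-y}|$, Proposition 1 gives $U|G|\le Ch$. For small $c_0$, it follows that
$$\mu G_t\ge3h/4-4TAt,\qquad \mu|G_t|\le Ch+4TAt. \tag{S9}$$

*Case $h\le h_0$.* Here $|S|\ge7/8$, so $\psi\ge-1$. Take $\Gamma=G_t$. Then $\psi(x+z)\ge\Gamma(x)-2T\mathbf 1\{\|z\|>t\}$, which gives (S6). For $\theta\le1/T$,
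$$\mu e^{-\theta\Gamma}\le1-\theta\mu G_t+\theta^2T\mu|G_t|.$$
Thus (S9) gives (S7) for all sufficiently small $\theta$.

*Case $h>h_0$.* Let $M=\{x\in S^*:\psi(x)\le\tau\}$, so that $|M|\ge1/2$. For $j\ge1$, put
$$y_j=-T-(j-1)(T+\tau),\qquad B_j=\{x\in S^*:\psi_{jt}(x)\le y_j\},\qquad N=\sum_j\mathbf 1_{B_j}.$$
Because $(1-1/j)\tau+y_j/j=-T$, convexity gives $(1-1/j)M+(1/j)B_j\subset B_1$. By (S8), $|B_1|\le\beta:=e^{-T}+c_1$. The Brunn–Minkowski inequality now gives $2^{-(1-1/j)}|B_j|^{1/j}\le\beta$. Hence
$$\mu(B_j)\le(2\beta)^j,\qquad \mu N\le4\beta,\qquad \mu(N\ge j)\le2^{1-j}. \tag{S10}$$

Every real $y$ satisfies
$$y\ge\chi(y)+(\tau-2)\mathbf 1\{y\ge\tau\}-(T+\tau)\sum_j\mathbf 1\{y\le y_j\}.$$
Apply this with $y=\psi(x+z)$. The first two terms form a nondecreasing function of $y$ with total oscillation $T+\tau$. In the last term,
$$\mathbf 1\{\psi(x+z)\le y_j\}\le\mathbf 1_{B_j}(x)+\mathbf 1\{\|z\|>jt\},\qquad \sum_j\mathbf 1\{\|z\|>jt\}\le\|z\|^2/t^2.$$
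Since $T+\tau\le T\tau$, (S6) holds for any $C_1\ge2T$ with
$$\Gamma=\tau^{-1}\big[G_t+(\tau-2)\mathbf 1\{\psi_t\ge\tau\}\big]-TN.$$

By (S9), $\mu G_t\ge h_0/2$. If $\tau>2$, then (S8) gives $U(\psi_t<\tau)\le1/2+c_1$, so $\mu(\psi_t\ge\tau)\ge1/4$. Therefore $\mu\Gamma\ge h_0/4-4T\beta\ge h_0/8$. Finally, $|\Gamma|\le T(1+N)$. By (S10), for all sufficiently small $\theta$,
$$\mu e^{-\theta\Gamma}\le1-\theta h_0/8+C\theta^2\le1-\theta h_0/16.$$
As $h\le2$, this proves (S7). ∎

### S4. Proof of Theorem 1

Put $t=\max\{(\epsilon^2/A)^{1/3},\sigma_0\}$ and $\epsilon_n^2=n^{-1}\sum_i\|Z_i\|^2$. Let $\mu_n$ be the empirical distribution of the $X_i^*$. We may assume $At\le c_1$ and $n\ge K^2$, since the bound is otherwise trivial. The inradius of $S^*$ is $r/A\le R$, so $(V^*,t)\in\mathcal H$.

*A benchmark.* Let $g$ be the function in (2.1) for $(V^*,t)$. It is nonnegative with $\nabla^2g\preceq t^{-2}I$, so $\|\nabla g\|^2\le2g/t^2$. Hence $g(x+z)\le2g(x)+\|z\|^2/t^2$.

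The inequality of Šidák (1967) states that a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. It gives, for $x\in S^*$,
$$g(x)\le-\sum_k\log\{2\Phi(d_k(x)/t)-1\}.$$
Under $U$, the density of $d_k$ is at most $|F_k|$, and $\sum_k|F_k|=A$. Thus $Ug\le CAt$, and
$$\mathbb E\,\ell_{P_n}(\hat V,\hat\sigma)_+\le\mathbb E\,\ell_{P_n}(V^*,t)\le CAt+\epsilon^2/t^2. \tag{S11}$$

*A finite net.* Let $\mathcal F\subset\mathcal H$ approximate every vertex and $\sigma$ to within $\zeta=\sigma_0^3/(nK^2R^2)$. It can be chosen with $\log|\mathcal F|\le CK^2\log(nR/\sigma_0)$. Differentiating the Gaussian log-density for each fixed $\pi$ shows that a parameter and its approximation satisfy
$$|\psi(x)-\psi'(x)|\le\frac{2K\zeta(\|x\|+R)^2}{\sigma_0^3}=\frac{2(\|x\|+R)^2}{nKR^2}.$$
Their empirical losses therefore differ by at most $C(1/n+\epsilon_n^2/t^2)$. Their Kullback–Leibler divergence, and hence their squared Hellinger distance, is at most $C/n$.

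*Conclusion.* Let $W=\max_{\mathcal F}(c_2h-C_1At-\mu_n\Gamma)_+$. By (S7), $\mathbb Ee^{n\theta W}\le1+|\mathcal F|$, so $\mathbb EW\le\log(1+|\mathcal F|)/(n\theta)$. By (S6) and $\tau\ge1$, every point of $\mathcal F$ satisfies
$$c_2h\le(\ell_{P_n})_++C_1At+C_1\epsilon_n^2/t^2+W.$$
Apply this to the approximation of $(\hat V,\hat\sigma)$ and use (S11). The value $\hat h$ of $h$ at the estimator then satisfies
$$\mathbb E\hat h\le C\{At+\epsilon^2/t^2+K^2\log(nR/\sigma_0)/n\}.$$
Proposition 1 and the choice of $t$ complete the proof. ∎

### S5. Proof of Theorem 2

Put $L=2/c_0$, $\delta^3=\epsilon^2/(2L^2A)$ and $S'=S^*_{-\delta}$. We transport $U$ into $S'$, leaving the points of $S'$ fixed. Implied constants here may depend on $S^*$.

First consider points $y-u\nu_k^*$ with $0\le u<\delta$, where $y\in F_k$ and $d_j(y)>2(L+1)\delta$ for all $j\ne k$. Send each such point to $y-(\delta+Lu)\nu_k^*$. The images lie in $S'$. They are disjoint for different $k$, because $F_k$ remains the unique nearest facet. This step adds density at most $1/L$, at squared cost at most $A\delta(L\delta)^2=\epsilon^2/2$.

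The rest of $S^*\setminus S'$ has volume $O(\delta^2)$. Contract it toward the incenter by a random factor $1-u$, with $u$ uniform on $[\delta^{2/3},2\delta^{2/3}]$. The simplex $S'$ is the contraction of $S^*$ by $1-A\delta/r$ about the incenter. So, for small $\delta$, the images lie in $S'$, and any given point is reached only for $u$ in an interval of length $O(\delta)$. This step adds density $O(\delta^{1/3})$, at squared cost $O(\delta^{10/3})=o(\epsilon^2)$.

For small $\epsilon$, the resulting distribution $\mu'$ satisfies Assumption 1 on $S'$, and $W_2(\mu',U)\le\epsilon$. An iid sample from $U$ therefore arises from $S^*$ without noise, and also from $S'$ with admissible noise. Finally, $A(S')\to A$, $D(V',V^*)\ge\delta$, and
$$\Delta(S',S^*)\sim A\delta=\tfrac12(c_0A\epsilon)^{2/3}.$$
The claim about estimators follows from the triangle inequality. ∎

### S6. Proof of Theorem 3

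The use of convex order below follows its role in log-concave projection (Dümbgen et al., 2011). Let $\mu_0=\gamma U+(1-\gamma)\mu_1\preceq\mu$. By Strassen (1965), there are $X\sim\mu_0$ and $X'\sim\mu$ with $\mathbb E(X'\mid X)=X$. Couple $Y\sim P$ to them with $\mathbb E\|Y-X'\|^2\le\epsilon^2$, and put $z(X)=\mathbb E(Y-X'\mid X)$. Jensen's inequality gives $\mu_0\|z\|^2\le\epsilon^2$ and, for $\sigma>0$,
$$\ell_P\ge\gamma\int\psi\{x+z(x)\}\,dU+(1-\gamma)\int\psi\{x+z(x)\}\,d\mu_1. \tag{S12}$$
Lemma 3 bounds the first integral. For the second we use exactness, which says that $\mu_1\psi'\ge0$ for every model density $e^{-\psi'}$.

*Case $h>h_0$.* For a small absolute constant $b$, put $u=b\gamma/A$, $s=b\gamma/K$ and $t=su$. The convex set $M$ in the proof of Lemma 3 has volume at least $1/2$ and surface area at most $A$. With $\nu$ its outer normal, $|M\setminus(M-v)|\le\int_{\partial M}\langle\nu,v\rangle_+$. Averaging over $v=u\xi$ shows that some $x_0\in M$ has $\mathbb P(x_0+u\xi\notin M)\le uA=b\gamma$. Translate so that $x_0=0$, and let $\Omega=\{v:\pm uv\in M\}$.

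The density
$$e^{-\psi'(x)}=(1-s)^r\{f*\mathcal N(0,t^2I)\}\big((1-s)x\big)$$
belongs to the model. For $v\in\Omega$, convexity gives $\psi\{(1-s)(x+z)+tv\}\le(1-s)\psi(x+z)+s\tau$. Therefore (S4) yields
$$\psi'(x)\le(1-s)\psi(x+z)+s\tau+2rs+4b\gamma+\|z\|^2/(2t^2).$$
Integrate against $\mu_1$ and insert the result in (S12). Together with Lemma 3, this gives
$$\ell_P\ge\tau\{\gamma c_2h_0-Cb\gamma-C\epsilon^2/t^2\}.$$
Here $\epsilon^2/t^2=(KA\epsilon)^2/(b\gamma)^4\le c^2\gamma/b^4$. Choosing first $b$ and then $c$ small gives $\ell_P\ge\gamma c_2h_0/2$.

*Case $h\le h_0$.* Put
$$L^2=4\log\{1/(A\epsilon)\},\qquad \eta=(A\epsilon L)^{2/3},\qquad t=\eta/(AL).$$
Then $\epsilon^2/t^2=\eta$, $Ke^{-L^2/2}\le A\epsilon\le\eta$, and $\eta\le C\sqrt c\,\gamma$. Lemma 1(b) gives $A(S)\le3A$. Applying Lemma 3 and (S5) to the two integrals in (S12), we obtain $\ell_P\ge\gamma c_2h-C\eta$.

*Conclusion.* In both cases,
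$$\ell_P\ge\tfrac12\gamma c_2\min(h,h_0)-C\eta. \tag{S13}$$
This extends to a pair $(S,0)$ by taking limits along $(S_{\sqrt\sigma},\sigma)$ and using (S5) with $z=0$. Next apply (S5) to $(S^*,0)$ with $x=Y$ and $z=X'-Y$. It gives $\inf\ell_P\le4\eta$.

For small $c$, (S13) now shows that every pair with $\ell_P\le5\eta$ has $h\le C\eta/\gamma<h_0$. Proposition 1 gives the stated bound. Such pairs lie in the compact set $\{\Delta(S,S^*)+A\sigma\le1/8\}$. On this set $\psi\ge-1$, so $\ell_P$ is lower semicontinuous by Fatou's lemma, and a minimizer exists. ∎

### S7. Proof of Proposition 2

(a) The convex ordering is known (Letac and Piccioni, 2018), and we recall the argument. For $\alpha<1$, let $E$ and $E'$ be independent $K$-vectors with iid $\mathrm{Gamma}(\alpha)$ and $\mathrm{Gamma}(1-\alpha)$ entries. Then $\mathbb E(E\mid E+E')=\alpha(E+E')$. Apply Jensen's inequality to the positively homogeneous extension of a convex function of the weights. Since a normalized gamma vector is independent of its sum, this gives $\mathrm{Dir}(\alpha\mathbf 1_K)\succeq\mathrm{Dir}(\mathbf 1_K)$. The distribution $U$ is exact by Gibbs' inequality, so 1-stability follows.

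For $\alpha>1$, take $S=S^*_{-\sigma}$ with $\sigma\to0$. Every point of $S^*$ is within $O(\sigma)$ of a ball of radius $\sigma$ in $S$, so $g=O(1)$ on $S^*$. Hence $g=O(1-e^{-g})=O\{\sum_k\Phi(1-d_k/\sigma)\}$ there. As $\mu(d_k\le u)=O(u^\alpha)$, we get $\ell_\mu\le-A\sigma+O(\sigma^\alpha)<0$ for small $\sigma$.

(b) The first claim is Jensen's inequality. For the second, the density $2w-1$ is exact. Indeed, for $\sigma>0$ use Lemma 3 with $z=0$ and $t\to0$, while for $\sigma=0$ a finite loss forces $S\supset S^*$. The third claim holds because $\ell_\mu$ is linear in $\mu$ and mixing preserves $\succeq$.

(c) Place all $V_k$ at the centroid and take $\sigma^2=\rho$. The loss is $\frac r2\log\rho+O(1)$, which is negative for small $\rho$. ∎

### S8. Proof of Theorem 4

Implied constants may depend on all fixed quantities. In both parts, we may take $\epsilon^2\asymp1/n$. A separating half-space gives
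$$g(x_{\rm out})\ge\mathrm{dist}(x_{\rm out},S)^2/(2\sigma^2). \tag{S14}$$

**Part (a).** Put $\delta=n^{-1/3}$. By Theorem 1 and (2.2), both $D(\hat V,V^*)$ and $\hat\sigma$ are $O_{\mathbb P}(\delta)$. By (S11), (S3) and (2.1), the fitted $g$ satisfies $g(x_{\rm out})/n=O_{\mathbb P}(\delta)$. Then (S14) gives $\delta/\hat\sigma=O_{\mathbb P}(1)$. It therefore suffices to consider $d_k^S=d_k+\delta p_k$ and $\sigma=b\delta$, with $(p,b)$ in a compact set on which $b>0$.

The simplex $S$ contains a ball of radius $\delta$ within $O(\delta)$ of any given point of $S^*$. Hence $g=O(1)$ on $S^*$. Together with (S14), the same fact gives $g(x_{\rm out})/(n\delta)\to d_0^2/(2b^2)$ uniformly.

Let $\lambda=-\log\Phi$. If $x\in S^*$ is within $\delta\log n$ of at most one facet hyperplane, a union bound gives
$$g(x)=\sum_k\lambda\{d_k^S(x)/\sigma\}+O(1/n).$$
The other sample points form a fraction $O_{\mathbb P}(\delta^2\log^2n)=o_{\mathbb P}(\delta)$, and both sides are bounded on them.

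Write $\Lambda(a)=\int_a^\infty\lambda$. For fixed $(p,b)$,
$$\frac1{n\delta}\sum_{i\ge2}\lambda\Big\{\frac{d_k(X_i)/\delta+p_k(X_i)}b\Big\}\ \xrightarrow{\ \mathbb P\ }\ \int_{F_k}b\,\Lambda(p_k/b).$$
Indeed, the mean converges by slicing parallel to $F_k$ and dominated convergence, and the variance is $O\{1/(n\delta)\}$. The left side is convex in $(1/b,p_k/b)$. Pointwise convergence in probability of convex functions is uniform on compact subsets of their open domain (Pollard, 1991). With (S3), it follows that $\ell_{P_n}/\delta$ converges uniformly in probability to
$$Q(p,b)=\sum_k\int_{F_k}\{p_k+b\Lambda(p_k/b)\}+\frac{d_0^2}{2b^2}.$$

The function $a+\Lambda(a)$ is strictly convex, with derivative $1+\log\Phi(a)$. Its minimum is $\kappa$, attained at $-a_*$. This minimum is positive, since $\Lambda(-a_*)\ge\int_0^\infty(1-\Phi)=(2\pi)^{-1/2}>a_*$. Thus
$$Q(p,b)\ge\kappa Ab+d_0^2/(2b^2),$$
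with equality exactly when $p_k=-a_*b$ on each $F_k$. The right side has the unique minimizer $b=\{d_0^2/(\kappa A)\}^{1/3}$, and a parallel simplex attains these values. Hence $\hat b$ and the restrictions $\hat p_k|_{F_k}$ converge to them in probability. The second part of (S3) gives the claim about the vertices.

**Part (b).** Put $\delta=(\log n/n)^{1/3}$, $L^2=\frac23\log n$ and
$$Q_n(t)=At+d_0^2\delta^3/(3t^2).$$
The unique minimizer of $Q_n$ is $t_n$. Apply (S5) to $(S^*,0)$ with $t=t_n/L$, taking $z=0$ for the clean points and $\|z\|=d_0$ for the outlier. This gives
$$\min\ell_{P_n}\le Q_n(t_n)+o(\delta). \tag{S15}$$

By Theorem 3 and (2.2), $D(\hat V,V^*)=O(\delta)$. In particular, $x_{\rm out}\notin\hat S$ for large $n$, so $\hat\sigma>0$. By (S3), (S15) and (2.1), the fitted $g$ has $P_ng=O(\delta)$. Each vertex carries mass at least $\rho-1/n$, so for all $j$ and $k$,
$$\Phi\{-d_k^{\hat S}(V_j^*)/\hat\sigma\}\le1-e^{-g(V_j^*)}\le g(V_j^*)=O(\delta).$$
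Consequently, $d_k^{\hat S}(V_j^*)\ge\hat t$ for all $j,k$, where $\hat t=\{1-o(1)\}L\hat\sigma$. Since $\hat p_k$ is affine, $\delta\hat p_k\ge\hat t$ on $F_k$. Now (S3) and (S14) give
$$\min\ell_{P_n}\ge\sum_k\int_{F_k}(\delta\hat p_k-\hat t)+\{1-o(1)\}Q_n(\hat t)-o(\delta).$$
Comparison with (S15) forces $\hat t/t_n\to1$, and forces each of the nonnegative integrals to be $o(\delta)$. Hence $\delta\hat p_k=t_n+o(\delta)$ uniformly on $F_k$, and (S3) completes the proof. ∎

## References

Barbarino, G., N. Gillis, and S. Saha (2025). Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.

Barber, R. F. and R. J. Samworth (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli 27*. arXiv:2002.06117.

Bhattacharyya, C. and R. Kannan (2020). Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz(data)})$ time via subset smoothing. In *Proceedings of SODA*. arXiv:1904.06738.

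Chen, D., Z. T. Ke, and S. Zhang (preprint). VALISE: A robust vertex hunting algorithm. *Statistica Sinica*. doi:10.5705/ss.202023.0159.

Dümbgen, L., R. Samworth, and D. Schuhmacher (2011). Approximation by log-concave distributions, with applications to regression. *The Annals of Statistics 39*, 702–730.

Houdré, C. and A. Kagan (1995). Variance inequalities for functions of Gaussian variables. *Journal of Theoretical Probability 8*, 23–30.

Letac, G. and M. Piccioni (2018). Dirichlet curves, convex order and Cauchy distribution. *Bernoulli 24*, 1–29.

Li, J., Y. Guo, and Z. Zeng (2026). Scalable minimum-volume simplex estimation with non-asymptotic analysis. arXiv:2609.25576.

Najafi, A., S. Ilchi, A. H. Saberi, S. A. Motahari, B. H. Khalaj, and H. R. Rabiee (2021). On statistical learning of simplices: Unmixing problem revisited. *The Annals of Statistics 49*, 1626–1655.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory 7*, 186–199.

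Saberi, S. A. H., A. Najafi, A. Motahari, and B. Khalaj (2023). Sample complexity bounds for learning high-dimensional simplices in noisy regimes. *Proceedings of Machine Learning Research 202*, 29514–29541.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association 62*, 626–633.

Strassen, V. (1965). The existence of probability measures with given marginals. *The Annals of Mathematical Statistics 36*, 423–439.

Wu, R., W.-K. Ma, Y. Li, A. M.-C. So, and N. D. Sidiropoulos (2022). Probabilistic simplex component analysis. *IEEE Transactions on Signal Processing 70*, 582–599.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields 170*, 821–845.
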